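# On the nonexistence of optimal controls in a nonlinear interface problem with energy regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a three-dimensional interface problem that couples the equation $\operatorname{div}(p(|\nabla u|)\nabla u)+f=0$ in a bounded domain to the exterior Laplacian through nonmonotone transmission conditions. Gwinner proved that tracking its state in the energy space by distributed or boundary controls with an $L^2$ cost always has a solution. We ask whether the $L^2$ cost can be weakened to the energy norm. The material law is assumed smooth, strongly monotone and asymptotically linear, and the usual smallness condition is imposed. Firstly, for boundary control the answer is affirmative. Secondly, suppose that zero slip is compatible with zero traction. Then distributed optimal controls with the Coulomb energy as cost exist for all targets and all regularization parameters if and only if $p$ is constant. For every nonconstant law and every sufficiently small regularization parameter we construct arbitrarily small targets without an optimal control. For a class containing the Carreau–Yasuda laws, the construction works for every regularization parameter. The exceptional targets always form a meagre set.

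## 1 Introduction

Interface problems with a nonlinear interior and a linear, unbounded exterior can be reduced to the bounded part by boundary integral methods, see [5]. With nonmonotone friction on the interface, this leads to a hemivariational inequality (HVI). Gwinner [8] proved a stability theorem for such HVIs and deduced the existence of distributed and boundary optimal controls with an $L^2$ cost. He also dispensed with a hypothesis of Sofonea [16] which, as he observed, appears to restrict the elliptic operator to be linear. His existence proofs use that $L^2$ controls embed compactly into the dual of the state space.

The natural regularization without this compactness measures the control in the dual norm itself. This *energy regularization* has been studied extensively for linear equations, see [1] for boundary control and [10, 13] for distributed control. For our problem the energy norm of a source is its Coulomb energy.

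We determine whether the results of [8] reach this endpoint, under the assumptions of Section 2. For boundary control they do (Theorem 1). For distributed control they do for all targets and all regularization parameters only if the interior equation is linear (Theorem 2 and its corollary). Here we assume in addition that zero slip is compatible with zero traction. The counterexample exists for *every* nonlinear law in our class, however weak the nonlinearity, once the regularization parameter is small. It needs no auxiliary load and no control constraint. The cost is a convex quadratic, the control enters linearly, and the state depends Lipschitz continuously on it.

Nonexistence is classical when the control acts in the coefficients, see Murat [12]. For gradient tracking in that setting see Tartar [17], and for relaxation with quasilinear operators see Raitums [15]. For monotone quasilinear equations with compactly embedded controls see Pedregal [14]. Christof and Hafemeyer [6] showed that a nonaffine, weakly closed control-to-state relation forces *nonuniqueness* for some target. We know of no earlier result on existence for all targets under distributed energy regularization when the equation is nonlinear in the gradient.

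A failure of weak lower semicontinuity does not by itself exclude minimizers. Indeed, they exist for a residual set of targets (Proposition 1). We therefore compute the infimum exactly for specially designed targets. We use three known tools: the translation method and simple laminates from the theory of composites [11], Newton potentials of ellipsoids [9], and the Bolza–Young argument in which a lower-order term prevents attainment. The new ingredients are a lemma that produces two compatible global wells for an arbitrary nonlinear isotropic law, and a state that places these wells inside the interface problem.

The paper is organized as follows. Section 2 fixes the setting, and Section 3 contains the existence results. Section 4 constructs the wells. Section 5 proves nonexistence, and Section 6 lists what remains open.

## 2 Some preliminaries, the interface problem, and its energy regularization

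### 2.1 The material law

Put $a(\xi):=p(|\xi|)\xi$ for $\xi\in\mathbb R^3$, and $\hat p(t):=(tp(t))'$. Throughout we assume:

**(P)** $p\in C[0,\infty)\cap C^4(0,\infty)$, and $|p'|+t|p''|$ is bounded. As $t\to\infty$, $p(t)\to p_\infty\in\mathbb R$ and $t|p'|+t^2|p''|\to0$. Moreover $c_p:=\inf\min\{p,\hat p\}>0$.

Let $C_p:=\sup\max\{p,\hat p\}<\infty$. The Jacobian $a'(\xi)$ is symmetric, with eigenvalue $\hat p$ along $\xi$ and $p$ across $\xi$. Hence $a$ is strongly monotone with constant $c_p$ and Lipschitz with constant $C_p$. Also $|a''|\le C(|p'|+t|p''|)$.

One statement will use the additional condition

**(C)** $p'\ne0$ on $(0,\infty)$, and $t|p'(t)|=\psi(p(t))$ with a strictly concave function $\psi$.

It holds for the Carreau–Yasuda laws
$$p(t)=p_\infty+(p_0-p_\infty)(1+t^b)^{-\theta},\qquad b\ge1,\ \theta>0,\ p_0\neq p_\infty .$$
Indeed, with $x=(1+t^b)^{-\theta}$, the function $t|p'|$ is a positive multiple of $x-x^{1+1/\theta}$. These laws satisfy (P) whenever $c_p>0$. An example is $p(t)=2+1/(1+t)$.

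Define
$$\mathcal R(\xi,\zeta):=a(\xi+\zeta)-a(\xi)-a'(\xi)\zeta,\qquad \beta(\xi):=\sup_{\zeta\ne0}\frac{|\mathcal R(\xi,\zeta)|}{|\zeta|^2}.$$

**Lemma 1.** *The function $\beta$ is bounded, and $|\xi|\beta(\xi)\to0$ as $|\xi|\to\infty$.*

**Proof.** Boundedness holds because $a'$ is Lipschitz. For $|\zeta|\le|\xi|/2$, use Taylor's formula and $|\xi||a''(\xi)|\to0$. For $|\zeta|>|\xi|/2$, note that $\mathcal R$ is unchanged if we subtract $p_\infty\xi$ from $a$. The difference is $o(|\xi|)$ and has derivative $o(1)$. Thus $|\mathcal R|\le o(1)|\zeta|\le o(1)|\zeta|^2/|\xi|$, uniformly in such $\zeta$. ∎

### 2.2 The boundary/domain HVI

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected exterior. Let $\Gamma$ be its boundary and $\Gamma_s\subset\Gamma$ the open slip part. The exterior Poincaré–Steklov operator $S:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$ sends the trace of a decaying exterior harmonic function $w$ to $-\partial_nw$. It is symmetric and positive definite.

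The state consists of the interior solution $u$ and the slip $v$. It lies in the Hilbert space
$$E:=H^1(\Omega)\times\widetilde H^{1/2}(\Gamma_s),\qquad \|(u,v)\|_E^2=\|u\|_{L^2}^2+\|\nabla u\|_{L^2}^2+\|v\|^2_{\widetilde H^{1/2}} .$$
We omit trace symbols.

Let $J:L^2(\Gamma_s)\to\mathbb R$ be the locally Lipschitz friction functional. We write $\partial J$ for its Clarke gradient and $J^0$ for its generalized directional derivative, which is upper semicontinuous [7]. Given $f\in H^1(\Omega)^*$ and $q\in H^{-1/2}(\Gamma)$, the HVI of [8, Section 6] splits into
$$\int_\Omega a(\nabla u)\cdot\nabla\phi\,dx+\langle S(u+v)-q,\phi\rangle=\langle f,\phi\rangle\qquad\forall\phi\in H^1(\Omega),\tag{2.1}$$
$$\langle S(u+v)-q,\eta\rangle+J^0(v;\eta)\ge0\qquad\forall \eta\in\widetilde H^{1/2}(\Gamma_s).\tag{2.2}$$

The operator in this HVI is strongly monotone on $E$ with some constant $c_{\mathcal A}>0$. Let $\gamma:\widetilde H^{1/2}(\Gamma_s)\to L^2(\Gamma_s)$ be the compact embedding. As in [8], we assume throughout that
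$$J^0(y_1;y_2-y_1)+J^0(y_2;y_1-y_2)\le c_J\|y_1-y_2\|_{L^2}^2,\qquad c_J\|\gamma\|^2<c_{\mathcal A}.$$
By [8, Theorem 1], (2.1)–(2.2) then has a unique solution $\mathcal S(f,q)\in E$. Strong monotonicity shows that $\mathcal S$ is Lipschitz continuous.

### 2.3 The control problem

The energy norm
$$[\phi]^2:=\int_\Omega|\nabla\phi|^2dx+\langle S\phi,\phi\rangle$$
is an equivalent Hilbert norm on $H^1(\Omega)$. Let $\|\cdot\|_*$ be its dual norm. Since $[\phi]^2$ is the Dirichlet integral over $\mathbb R^3$ of the harmonic extension of $\phi$,
$$\|f\|_*^2=\int_\Omega\int_\Omega\frac{f(x)f(x')}{4\pi|x-x'|}\,dx\,dx'\qquad\text{for } f\in L^2(\Omega).$$

For a target $(u_d,v_d)\in E$ and $\rho>0$ we consider

$$(\mathcal{OCP})\qquad\text{minimize }\ I(f):=\tfrac12\|\mathcal S(f,0)-(u_d,v_d)\|_E^2+\tfrac\rho2\|f\|_*^2\quad\text{over } f\in H^1(\Omega)^*.$$

This is the problem $(\mathcal{OCP})_1$ of [8], with the $L^2$ norm of the control replaced by its energy norm.

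## 3 Existence results without compactness

**Theorem 1.** *Let $U$ be a Hilbert space continuously embedded in $H^1(\Omega)^*$, and let $Y=H^{-1/2}(\Gamma)$ or $Y=\{0\}$. Suppose that the embedding of $U$ is compact, or that $p$ is constant. Then for every target and every $\rho>0$ the functional*
$$\tfrac12\|\mathcal S(f,q)-(u_d,v_d)\|_E^2+\tfrac\rho2\big(\|f\|_U^2+\|q\|_{H^{-1/2}}^2\big)$$
*attains its minimum on $U\times Y$.*

This covers boundary control with energy regularization ($U=\{0\}$). It also covers $U=H^s(\Omega)^*$ for all $0\le s<1$. The proof is a simple case of the localization argument of Boccardo and Murat [4].

**Proof.** Take a minimizing sequence with $(f_n,q_n)\rightharpoonup(f,q)$ and states $(u_n,v_n)\rightharpoonup(u,v)$. We claim that $a(\nabla u_n)\rightharpoonup a(\nabla u)$ in $L^2$. This is clear if $p$ is constant.

Otherwise $f_n\to f$ in $H^1(\Omega)^*$. Testing (2.1) with $\chi(u_n-u)$, where $0\le\chi\in C_0^\infty(\Omega)$, gives
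$$\int_\Omega\chi\,a(\nabla u_n)\cdot\nabla(u_n-u)\,dx\to0 .$$
By strong monotonicity, $\nabla u_n\to\nabla u$ in $L^2_{loc}(\Omega)$, and the claim follows.

Thus (2.1) passes to the limit. So does (2.2), because $\gamma$ is compact and $J^0$ is upper semicontinuous. Hence $(u,v)=\mathcal S(f,q)$, and weak lower semicontinuity of the norms finishes the proof. ∎

The next result is of a type that goes back to Baranger [3].

**Proposition 1.** *For every $\rho>0$, the targets for which $(\mathcal{OCP})$ has a solution contain a dense $G_\delta$ subset of $E$.*

**Proof.** The function
$$\Psi(y):=\sup_f\Big\{(y,\mathcal S(f,0))_E-\tfrac12\|\mathcal S(f,0)\|_E^2-\tfrac\rho2\|f\|_*^2\Big\}\le\tfrac12\|y\|_E^2$$
is convex and continuous. By Asplund's theorem [2], it is Fréchet differentiable on a dense $G_\delta$ set.

Let $y$ belong to this set, and let $(f_n)$ be minimizing for the target $y$. Then $\mathcal S(f_n,0)$ is an $\varepsilon_n$-subgradient of $\Psi$ at $y$ with $\varepsilon_n\to0$. It therefore converges strongly to $\nabla\Psi(y)$. By (2.1), $f_n$ converges strongly as well, and its limit is optimal. ∎

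## 4 Compatible wells for a nonlinear law

In this section $p$ is not constant. For $c=(c_0,c_1)\in\mathbb R^2$ and $e,\alpha\in\mathbb R^3$ let
$$h(\xi):=c_0|\xi|^2+c_1\,\xi\cdot a(\xi)+e\cdot a(\xi)-\alpha\cdot\xi.\tag{4.1}$$
In Section 5 this function will be the local part of a lower bound for $I$, with
$$c=c(\rho,k):=\big(\tfrac12(1-\rho k^2),\ \rho k\big).$$
The bound is sharp if $h$ has two global minimizers whose secant modulus is exactly $k$.

Put $g:=c_0+c_1p$ and $\hat g:=c_0+c_1\hat p$. We call $c$ *admissible* if $c_1\ge0$ and $c_0+c_1c_p>0$. In that case $g$ and $\hat g$ lie between positive constants. The function
$$d_c(t):=\frac{t|p'(t)|}{g(t)+\hat g(t)}$$
tends to zero at $0$ and at $\infty$, so it attains a positive maximum.

**Lemma 2.** *Let $k\mapsto(c^k,t_k)$ be continuous on a compact interval, where $c^k$ is admissible and $t_k$ maximizes $d_{c^k}$. Then there is $\varepsilon_0>0$ with the following property. For $|c-c^k|\le\varepsilon_0$ and $0\le\varepsilon\le\varepsilon_0$ there are $e,\alpha\in\mathbb R^3$, $\xi_\pm\ne0$ and $\hat k\in[c_p,C_p]$, continuous in $(k,c,\varepsilon)$, such that:*

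1. *$\xi_\pm$ are the only global minimizers of $h$, and $p(|\xi_+|)-p(|\xi_-|)=2\varepsilon$;*
2. *$(a(\xi_+)-a(\xi_-))\cdot(\xi_+-\xi_-)=\hat k\,|\xi_+-\xi_-|^2$;*
3. *for $c=c^k$ and $\varepsilon=0$, one has $c_0+c_1\hat k=2g\hat g/(g+\hat g)$, evaluated at $t_k$.*

*If $(c^k,t_k)$ is constant, these objects do not depend on $k$.*

**Proof.** Write $t_0:=t_k$, $P_0:=p(t_0)$, $g_0:=c^k_0+c^k_1P_0$ and $m:=t_0^2g_0$. Put
$$G(t):=\big(tg(t)+m/t\big)^2 .$$
For $t>0$,
$$\min_{|\xi|=t}h(\xi)+m=t\Big(\sqrt{G(t)}-|\alpha-p(t)e|\Big).\tag{4.2}$$
We therefore look for a positive quadratic polynomial $Q$ such that $Q\circ p$ touches $G$ from below at two points.

**(1)** *For $c=c^k$ there is a global contact of fourth order.*

Let $d_0:=d_c(t_0)$ and $L:=c_1d_0$. Then $L=|\hat g-g|/(\hat g+g)<1$ at $t_0$. Set
$$Q_0(P):=4m(c_0+c_1P)+t_0^2d_0^{-2}(P-P_0)^2 .$$
The product of its leading coefficient and its minimum value is
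$$\Delta:=4m^2d_0^{-2}(1-L^2)>0.\tag{4.3}$$

Introduce
$$\sigma(t):=\frac12\log\frac{t^2g(t)}m,\qquad \tau(t):=\int_{t_0}^t\frac{p'}{2g}\,ds .$$
Then $\sigma(t_0)=0$, $\sigma'=(g+\hat g)/(2tg)>0$ and $|\tau'|=d_c\,\sigma'$. By the choice of $t_0$,
$$|\tau|\le d_0|\sigma|\ \text{ everywhere},\qquad |\tau|=d_0|\sigma|+o(\sigma)\ \text{ at } t_0 .$$

Since $g=g_0\exp(2c_1\tau)$, we have
$$tg-m/t=2\sqrt{mg}\,\sinh\sigma,\qquad p-P_0=2\sqrt{gg_0}\;\frac{\sinh(c_1\tau)}{c_1}.$$
Here and below, quotients are understood as limits if $c_1=0$. Using $G=(tg-m/t)^2+4mg$, we obtain
$$G-Q_0\circ p=4mg\Big(\sinh^2\sigma-\frac{\sinh^2(c_1\tau)}{L^2}\Big).$$
This is $o(\sigma^2)$ at $t_0$.

The power series of $\sinh^2$ has nonnegative coefficients. Hence
$$L^{-2}\sinh^2(L\sigma)\le\sigma^2+L^2(\sinh^2\sigma-\sigma^2).$$
Together with $|c_1\tau|\le L|\sigma|$, this gives
$$G-Q_0\circ p\ \ge\ \tfrac43\,mg\,(1-L^2)\,\sigma^4\qquad\text{on }(0,\infty).\tag{4.4}$$

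Since $p'(t_0)\ne0$, we can use $P=p(t)$ as a $C^4$ coordinate near $t_0$. Write $t(P)$ for the local inverse and $\widetilde G(P):=G(t(P))$. By (4.4) and the $o(\sigma^2)$ bound, $\widetilde G-Q_0$ vanishes at $P_0$ together with its first three derivatives, and $\widetilde G''''(P_0)>0$.

**(2)** *The contact splits into two.*

Fix a small interval around $P_0$ on which $\widetilde G''''>0$ for all $c$ near $c^k$. Consider the divided difference
$$\widetilde G[P-\varepsilon,P-\varepsilon,P+\varepsilon,P+\varepsilon].$$
By the Hermite–Genocchi formula it is an average of $\widetilde G'''/6$. So it is continuous in all parameters, including at $\varepsilon=0$, and strictly increasing in $P$. For $c=c^k$ and $\varepsilon=0$ it vanishes at $P_0$. For nearby parameters it therefore has a unique zero $P$, which depends continuously on them.

Put $P_\pm:=P\pm\varepsilon$. The Hermite interpolant $Q$ of $\widetilde G$ at the double nodes $P_\pm$ then has degree at most two. It depends continuously on the parameters and equals $Q_0$ at $(c^k,0)$.

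By the interpolation error formula, $G-Q\circ p\ge0$ on a fixed neighbourhood of $t_0$, with equality only at $t(P_\pm)$. Outside this neighbourhood, $G-Q\circ p>0$ for parameters close to $(c^k,0)$. This follows from (4.4), because $p$ is bounded and $G\to\infty$ at $0$ and $\infty$, uniformly in $c$. By compactness, all these choices can be made uniformly in $k$.

**(3)** *Conclusion.*

By (4.3) and continuity, $Q(P)=A_1(P-P_*)^2+A_2$ with $A_1,A_2>0$. Set
$$e:=(\sqrt{A_1},0,0),\qquad\alpha:=(\sqrt{A_1}P_*,\sqrt{A_2},0),$$
so that $|\alpha-Pe|^2=Q(P)$. By (4.2) and $h(0)=0>-m$, the minimizers of $h$ are exactly
$$\xi_\pm:=\Xi(P_\pm),\qquad \Xi(P):=t(P)\,\frac{\alpha-Pe}{\sqrt{Q(P)}} .$$

We have $a(\Xi(P))=P\,\Xi(P)$. The difference quotients of $\Xi$ and of $P\,\Xi$ between $P_-$ and $P_+$ extend continuously to $\varepsilon=0$. The first never vanishes, since $t'(P)\neq0$. Hence the secant modulus $\hat k\in[c_p,C_p]$ extends continuously too.

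At $(c^k,0)$, the direction of $\Xi$ turns with angular speed $\sqrt\Delta/Q_0(P_0)$. The ratio of the tangential to the radial component of $\Xi'$ is thus
$$\frac{t_0|p'(t_0)|\sqrt\Delta}{4mg_0}=\frac{(g+\hat g)\sqrt{1-L^2}}{2g}=\sqrt{\hat g/g}.$$
It follows that $\hat k=(g\hat p+\hat gp)/(g+\hat g)$ at $t_0$, which gives assertion 3. ∎

**Proposition 2.** *Suppose that either (a) $\rho>0$ is sufficiently small, depending only on $p$, or (b) condition (C) holds and $\rho>0$ is arbitrary. Then there are $k\in[c_p,C_p]$, $e$, $\alpha$ and $\xi_+\ne\xi_-$ such that $c=c(\rho,k)$ is admissible, $\xi_\pm$ are the only global minimizers of $h$, and*
$$(a(\xi_+)-a(\xi_-))\cdot(\xi_+-\xi_-)=k\,|\xi_+-\xi_-|^2.\tag{4.5}$$
*In case (a), $\xi_\pm$ stay bounded and $e$ tends to some $e_0$ as $\rho\to0$. Moreover, there are $\xi_1\ne0$ and $\mu_1\in(0,\frac12]$ with $p(|\xi_1|)\ne p_\infty$ and*
$$\tfrac12|\zeta|^2+e_0\cdot\mathcal R(\xi_1,\zeta)\ge\mu_1|\zeta|^2\qquad\forall\zeta\in\mathbb R^3.\tag{4.6}$$

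**Proof.** **(a)** Apply Lemma 2 with the constant family $c^k=(\frac12,0)$ and $\varepsilon=\varepsilon_0$. As $\rho\to0$, $c(\rho,k)\to(\frac12,0)$ uniformly for $k\in[c_p,C_p]$. For small $\rho$, the continuous map $k\mapsto\hat k(c(\rho,k),\varepsilon_0)$ thus sends $[c_p,C_p]$ into itself. A fixed point gives (4.5).

As $\rho\to0$, the data converge to those of
$$h_0(\xi)=\tfrac12|\xi|^2+e_0\cdot a(\xi)-\alpha_0\cdot\xi .$$
The function $p$ takes different values at the two minimizers of $h_0$. Call them $\xi'$ and $\xi''$, with $p(|\xi'|)\ne p_\infty$.

Consider small tilts $\alpha'$ in a narrow open cone around $\xi'-\xi''$. Every minimizer $\xi$ of $h_0(\xi)-\alpha'\cdot\xi$ is close to $\{\xi',\xi''\}$ and satisfies $\alpha'\cdot(\xi-\xi')\ge0$. So it is close to $\xi'$.

For almost every $\alpha'$ the minimizer $\xi_1$ is unique, because the convex conjugate of $h_0$ is differentiable almost everywhere. By Sard's theorem, almost every $\alpha'$ is also a regular value of $\nabla h_0$ on $\mathbb R^3\setminus\{0\}$. For such a tilt, the Hessian at $\xi_1$ is positive definite. Since $h_0$ grows quadratically, (4.6) follows.

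**(b)** The pair $c^k:=c(\rho,k)$ is admissible for $c_p\le k<k_*:=c_p+\sqrt{c_p^2+1/\rho}$. The ratio $\omega:=c_0/c_1$ decreases to $-c_p$ as $k\uparrow k_*$.

With $P=p(t)$,
$$c_1d_c=\frac{\psi(P)}{2(P+\omega)\pm\psi(P)},$$
where the sign is that of $p'$. This is a strictly increasing function of $\psi(P)/(P+\omega)$. By strict concavity of $\psi$, the maximizer $t_k$ is unique, and hence continuous in $k$.

We claim that $\min\{g,\hat g\}(t_k)<\frac14$ for some $k\in(c_p,k_*)$. Suppose not. Then $|\hat g-g|\le L_0(\hat g+g)$ at $t_k$, with $L_0<1$ independent of $k$. By maximality this holds for all $t$. Letting $k\uparrow k_*$ gives
$$0<|\hat p-p|\le L_0\big((p-c_p)+(\hat p-c_p)\big).$$
So $p-c_p$ and $\hat p-c_p$ are positive and comparable, whence $\inf p=c_p$.

The function $\psi$ extends by zero to the endpoints of the range of $p$. By strict concavity, $\psi(P)/(P-c_p)$ is therefore strictly decreasing. On the other hand, $g(t_k)\ge\frac14$ shows that $p(t_k)$ has a limit point larger than $c_p$ as $k\uparrow k_*$. That point maximizes $\psi(P)/(P-c_p)$, a contradiction.

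Let $k_2$ be as in the claim. By Lemma 2(3), at $k=k_2$ and $\varepsilon=0$,
$$c_0+c_1\hat k<\tfrac12<\tfrac12(1+\rho k_2^2)=c_0+c_1k_2 .$$
Apply Lemma 2 on $[c_p,k_2]$ with $c=c^k$ and small $\varepsilon>0$. Then $\hat k-k$ is nonnegative at $c_p$ and negative at $k_2$, so it has a zero. ∎

## 5 Nonexistence of distributed optimal controls

We first recall some facts on Newton potentials. For a bounded measurable set $Z$, let
$$\Phi_Z(x):=-\int_Z\frac{dx'}{4\pi|x-x'|},\qquad\text{so that }\Delta\Phi_Z=1_Z .$$
If $Z$ is an ellipsoid with semiaxes $z_i$, then $D^2\Phi_Z$ equals a constant symmetric matrix $M_Z$ inside $Z$. This matrix has trace one, the same principal axes as $Z$, and eigenvalues
$$\frac{z_1z_2z_3}2\int_0^\infty\frac{ds}{(z_i^2+s)\prod_j(z_j^2+s)^{1/2}} .$$
For centred ellipsoids close to the unit ball, the explicit exterior formula gives, uniformly,
$$|D^2\Phi_Z(x)|\le C(1+|x|)^{-3}\quad\text{a.e.}\tag{5.1}$$
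See [9, Chapter VII] for these facts.

For $z_i=1+\epsilon_i$ with $\sum\epsilon_i=0$, the eigenvalues are $\frac13-\frac25\epsilon_i+O(|\epsilon|^2)$. By the inverse function theorem, every symmetric matrix of trace one near $\frac13\mathrm{Id}$ is $M_Z$ for some such ellipsoid with $B_{3/4}\subset Z\subset B_{5/4}$. Here $B_r$ denotes the open ball of radius $r$ about the origin.

**Theorem 2.** *Suppose that $p$ is not constant and that $0\in\partial J(0)$. There is $\rho_0\in(0,\infty]$, depending only on $p$, such that for every $0<\rho<\rho_0$ there are targets of arbitrarily small norm in $E$ for which $(\mathcal{OCP})$ has no solution. Under (C) one can take $\rho_0=\infty$.*

*Moreover, given any ball in $\Omega$, the targets can be chosen so that a minimizing sequence of controls is supported in that ball.*

**Proof.** Take $k,e,\alpha,\xi_\pm$ from Proposition 2, in case (a) or (b), and put
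$$\bar\xi:=\tfrac12(\xi_++\xi_-),\qquad\delta:=\tfrac12(\xi_+-\xi_-),\qquad a_K:=\tfrac12\big(a(\xi_+)+a(\xi_-)\big).$$
We may assume that the given ball is $B_{2R_0}$. The proof has four parts.

**(1)** *A reference state whose potential has a prescribed gradient on a small ball.*

The construction depends on the following parameters, to be fixed later:

- a vector $\xi_1\neq0$ with $p(|\xi_1|)\ne p_\infty$;
- a number $T\ge6|\xi_1|+3|\bar\xi|$, so large that $p(T)\ne p(|\xi_1|)$;
- radii with $0<4r\le R\le R_0$.

Set
$$N_0:=a_K-p(T)\bar\xi,\qquad N_1:=a(\xi_1)-p(T)\xi_1\ne0,\qquad y:=\frac e\rho+(k-p(T))\bar\xi-\frac{N_0}3 .$$
Some symmetric traceless matrix maps $N_1$ to $y$. Hence, for a large integer $\nu$, there is an ellipsoid $Z$ as above with
$$\big(M_Z-\tfrac13\mathrm{Id}\big)N_1=y/\nu .$$
With $r_i:=4^{-i}r$, define
$$\Sigma:=\bigcup_{i=1}^\nu\big(r_i\overline Z\setminus B_{r_i/2}\big),\qquad K:=\overline{B}_{r_\nu/4},\qquad O:=B_R\setminus(\Sigma\cup K).$$
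Thus $\Sigma$ consists of disjoint nested shells surrounding $K$, and $O$ is open.

With $\vartheta(x):=\min\{1,(2-|x|)^+\}$, the function
$$u^\circ(x):=\vartheta(x/r)\,\xi_1\cdot x+\vartheta(4x/r_\nu)\,(\bar\xi-\xi_1)\cdot x$$
is $T$-Lipschitz. Put
$$\bar u(x):=\min_{x'\notin O}\big(u^\circ(x')+T|x-x'|\big).$$
Then $\bar u$ is $T$-Lipschitz and equals $u^\circ$ outside $O$. At each point of $O$ it decreases at rate $T$ towards a minimizing $x'$. Therefore, almost everywhere,
$$\nabla\bar u=\bar\xi\ \text{ on }K,\qquad\nabla\bar u=\xi_1\ \text{ on }\Sigma,\qquad|\nabla\bar u|=T\ \text{ on }O,\qquad\bar u=0\ \text{ outside }B_R .$$

Let $\bar a:=a_K$ on $K$ and $\bar a:=a(\nabla\bar u)$ elsewhere. Define $\langle\bar f,\phi\rangle:=\int_\Omega\bar a\cdot\nabla\phi\,dx$. By construction,
$$\bar a=p(T)\nabla\bar u+N_01_K+N_11_\Sigma .$$
Consequently the function
$$w:=p(T)\bar u+H,\qquad H:=N_0\cdot\nabla\Phi_K+N_1\cdot\nabla\Phi_\Sigma ,$$
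solves $\Delta w=\operatorname{div}\bar a$ in $\mathbb R^3$ and decays at infinity. So $w$ is the Riesz representative of $\bar f$ with respect to $[\,\cdot\,]$.

Suppose that $x$ lies in exactly $l$ of the balls $B_{r_i/2}$. Each of the first $l$ shells contributes exactly $y/\nu$ to $\nabla H(x)$. By (5.1) and scaling, a shell with $i>l$ contributes at most $C|N_1|4^{-3(i-l)}$. The ball $K$ contributes at most $C|N_0|$, and exactly $N_0/3$ on $K$. We obtain
$$\rho\nabla w=e+\rho k\bar\xi\qquad\text{on }K,\tag{5.2}$$
$$|\rho\nabla w-\lambda e|\le C\rho\big(|\xi_+|+|\xi_-|+|\xi_1|+|\nabla\bar u|\big)\qquad\text{a.e.},\tag{5.3}$$
$$|\nabla w|\le C\big(|\xi_+|+|\xi_-|+|\xi_1|\big)(r/R)^3\qquad\text{outside }B_R.\tag{5.4}$$
Here $\lambda=l/\nu\in[0,1]$, and $C$ depends only on $p$.

**(2)** *The reference state is uniformly stable outside $K$.*

Let $\kappa:=k$ on $B_r$, $\kappa:=0$ outside $B_R$, and
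$$\kappa(x):=k\,\frac{\log(R/|x|)}{\log(R/r)}\qquad\text{for }r\le|x|\le R .$$
For $x\notin K$ define
$$\mathcal E(x,\zeta):=\tfrac12(1-\rho\kappa^2)|\zeta|^2+\rho\kappa\,\zeta\cdot\big(a(\nabla\bar u+\zeta)-a(\nabla\bar u)\big)+\rho\nabla w\cdot\mathcal R(\nabla\bar u,\zeta).$$
Let $2\mu:=\min\{\frac12,\,c_0+c_1c_p,\,\mu_1\}$, where $\mu_1$ is omitted in case (b). We choose the parameters so that
$$\mathcal E(x,\zeta)\ge\mu|\zeta|^2\qquad\text{for a.e. }x\in\Omega\setminus K\text{ and all }\zeta.\tag{5.5}$$

The function $\frac12(1-\rho\kappa^2)+\rho\kappa c_p$ is concave in $\kappa$, so it is at least $2\mu$ on $[0,k]$. Hence (5.5) holds wherever
$$\rho|\nabla w|\,\beta(\nabla\bar u)\le\mu.\tag{5.6}$$

*On $\Sigma$, in case (b).* Here $p(t)\ne p_\infty$ for all $t$. By (5.3) and Lemma 1, (5.6) holds if $|\xi_1|$ is large.

*On $\Sigma$, in case (a).* Take $\xi_1$ from Proposition 2. By (5.3) and boundedness of $\beta$,
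$$\mathcal E\ge\tfrac12|\zeta|^2+\lambda e_0\cdot\mathcal R(\xi_1,\zeta)-o(1)|\zeta|^2\qquad\text{as }\rho\to0,$$
uniformly in $T,\nu,r,R$. By (4.6) and $0\le\lambda\le1$, the right-hand side is at least $(\mu_1-o(1))|\zeta|^2$. This gives (5.5) for $\rho<\rho_0(p)$.

*On $O$.* With $\rho$ and $\xi_1$ now fixed, (5.3) and Lemma 1 give (5.6) if $T$ is large.

*Outside $B_R$.* By (5.4), (5.6) holds if $R/r$ is large.

**(3)** *The target and a lower bound that is not attained.*

Define
$$\ell:=\alpha-2c_0\bar\xi-c_1a_K\ \text{ on }K,\qquad\ell:=\rho\,a'(\nabla\bar u)\nabla w\ \text{ on }\Omega\setminus K .$$
Let $y_1\in E$ be given by
$$(y_1,(z,v))_E=\int_\Omega\ell\cdot\nabla z\,dx+\rho\langle S(z+v),w\rangle\qquad\forall(z,v)\in E.\tag{5.7}$$
Our target is $(u_d,v_d):=(\bar u,0)+y_1$. Put $I_0:=\frac12\|y_1\|_E^2+\frac\rho2[w]^2$.

Let $f$ be any control with state $(u,v)$. Write $z:=u-\bar u$ and $\tilde a:=a(\nabla u)-\bar a$. Since $\bar u$ vanishes on $\Gamma$, (2.1) gives
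$$\langle f-\bar f,\phi\rangle=\int_\Omega\tilde a\cdot\nabla\phi\,dx+\langle S(z+v),\phi\rangle .$$
We insert $\phi=w+\kappa z$ into $\frac12\|f\|_*^2\ge\langle f,\phi\rangle-\frac12[\phi]^2$. As $w$ represents $\bar f$ and $\kappa z$ vanishes on $\Gamma$,
$$\tfrac12\|f\|_*^2\ge\tfrac12[w]^2+\langle S(z+v),w\rangle+\int_\Omega\Big(\tilde a\cdot\nabla(w+\kappa z)-\tfrac12|\nabla(\kappa z)|^2\Big)dx .$$

Multiply by $\rho$ and add the tracking term. The boundary terms cancel by (5.7), and we get
$$I(f)\ge I_0+\tfrac12\|z\|_{L^2}^2+\int_\Omega W\,dx,\tag{5.8}$$
where
$$W:=\tfrac12|\nabla z|^2+\rho\,\tilde a\cdot\nabla(w+\kappa z)-\tfrac\rho2|\nabla(\kappa z)|^2-\ell\cdot\nabla z .$$

On $K$, (5.2) gives, with $\zeta=\nabla z$,
$$W=c_0|\zeta|^2+\big(a(\bar\xi+\zeta)-a_K\big)\cdot\big(e+c_1(\bar\xi+\zeta)\big)-\ell\cdot\zeta .$$
By the choice of $\ell$, this equals $h(\bar\xi+\zeta)$ plus a constant. Its minimum is attained at $\zeta=\pm\delta$. Averaging these two values and using (4.5), we find that the minimum is $(c_0+c_1k)|\delta|^2$. Thus
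$$W=\tfrac12(1+\rho k^2)|\delta|^2+h(\nabla u)-\min h\qquad\text{on }K.\tag{5.9}$$

Outside $K$,
$$W=\mathcal E(x,\nabla z)+\rho z\,\nabla\kappa\cdot(\tilde a-\kappa\nabla z)-\tfrac\rho2z^2|\nabla\kappa|^2.\tag{5.10}$$
Here $|\tilde a|\le C_p|\nabla z|$. The gradient $\nabla\kappa$ lives on $B_R\setminus B_r$, where $|\nabla\kappa|=k/(|x|\log(R/r))$.

Hardy's inequality $\int_r^\infty\varphi^2\,ds\le4\int_r^\infty s^2\varphi'^2\,ds$ holds for all $\varphi$ that vanish for large $s$, with no condition at $s=r$. Applying it along rays, after a fixed cutoff in $B_{2R_0}\setminus B_{R_0}$, gives
$$\int_{B_R\setminus B_r}\frac{z^2}{|x|^2}\,dx\le C\|z\|^2_{H^1(\Omega\setminus K)}$$
with $C$ independent of $r$ and $R$. So the last two terms in (5.10) have integral at least
$$-\frac{C}{\log(R/r)}\,\|z\|^2_{H^1(\Omega\setminus K)} .$$

We now fix $R/r$ so large that also $C/\log(R/r)\le\mu$. Since $\mu\le\frac14$, (5.5) and (5.8)–(5.10) yield
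$$I(f)\ge I_*+\tfrac14\|u-\bar u\|_{L^2}^2+\int_K\big(h(\nabla u)-\min h\big)\,dx,\tag{5.11}$$
where
$$I_*:=I_0+\tfrac12(1+\rho k^2)|\delta|^2|K| .$$
If $I(f)=I_*$, then $u=\bar u$, and so $\nabla u=\bar\xi$ on $K$. But $h(\bar\xi)>\min h$. Hence $I(f)>I_*$ for every control $f$.

**(4)** *The number $I_*$ is the infimum.*

Let
$$z_n(x):=\min\big\{1,\sqrt n\,\operatorname{dist}(x,\mathbb R^3\setminus K)\big\}\cdot\operatorname{dist}\big(\delta\cdot x,\tfrac1n\mathbb Z\big).$$
These functions are supported in $K$, uniformly Lipschitz, and tend to zero uniformly. Moreover $\nabla z_n=\pm\delta$ on $K$, except on a set whose measure tends to zero.

Define
$$\langle f_n,\phi\rangle:=\int_\Omega a(\nabla\bar u+\nabla z_n)\cdot\nabla\phi\,dx .$$
The control $f_n$ is supported in $\overline B_R$. Since $0\in\partial J(0)$, we have $J^0(0;\cdot)\ge0$. Therefore $\mathcal S(f_n,0)=(\bar u+z_n,0)$.

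By (4.5), the vector $a(\xi_+)-a_K-k\delta$ is orthogonal to $\delta$. So there is $b\in\mathbb R^3$ with
$$a(\bar\xi\pm\delta)-a_K=\pm(k\delta+\delta\times b).$$
It follows that
$$a(\nabla\bar u+\nabla z_n)-\bar a-k\nabla z_n-\nabla z_n\times b\to0\qquad\text{in }L^2(\Omega).$$
The field $\nabla z_n\times b=\operatorname{curl}(z_nb)$ is divergence free and supported in $K$. Hence the Riesz representative of $f_n-\bar f$ is $kz_n+o(1)$ in $H^1(\Omega)$.

Since $z_n\rightharpoonup0$ and $\|\nabla z_n\|_{L^2}^2\to|\delta|^2|K|$, we conclude that
$$I(f_n)=\tfrac12\|(z_n,0)-y_1\|_E^2+\tfrac\rho2[w+kz_n]^2+o(1)\ \longrightarrow\ I_* .$$
Thus $(\mathcal{OCP})$ has no solution.

Finally, $R$ is still free, with $R/r$ fixed. The quantities $\|\bar u\|_{H^1}$, $[w]\le\|\bar a\|_{L^2}$ and $\|\ell\|_{L^2}$ are all $O(R^{3/2})$. By (5.7), the target tends to zero in $E$ as $R\to0$. ∎

Combining Theorems 1 and 2 gives the announced characterization.

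**Corollary.** *Suppose that $0\in\partial J(0)$. Then $(\mathcal{OCP})$ has a solution for all targets and all $\rho>0$ if and only if $p$ is constant.*

The lower bound (5.11) uses only the equation (2.1). The obstruction therefore comes from the interior law alone, and it is present even for $J=0$.

## 6 Conclusions and an outlook

The compactness used in [8] plays different roles for the two kinds of control. For boundary control it can be dropped. For distributed control, existence holds on the whole scale $H^s(\Omega)^*$, $0\le s<1$. At the endpoint $s=1$ with the energy norm, and with $0\in\partial J(0)$, every nonlinear law satisfying (P) has targets without an optimal control when $\rho$ is small. By Proposition 1, these targets form a meagre set.

Several questions are left open. For laws that violate (C) we have treated only small $\rho$. The difficulty is that the maximizer $t_k$ may jump as $k$ varies. Our targets are only shown to lie in $E$, and it would be of interest to find smooth ones. The same construction would be needed with more regularity to treat $L^2$ tracking. Finally, the proof uses exact Newton potentials, so it does not cover other equivalent norms on $H^1(\Omega)^*$.
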